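# Green Scheduling, Flows and Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bampis, Letsios and Lucarelli solved several speed-scaling problems by convex cost flows and asked which problems can be solved in this way. We answer this question for preemptive jobs with release dates, deadlines and migration, on unrelated processors with power functions $c\,s^\alpha$. First, we determine exactly which *platforms*, i.e., tables of coefficients $c$, admit a flow formulation with one energy arc per job. They form a common generalization of multi-purpose and uniform processors. Second, we prove a dichotomy for every fixed connected platform that has at least three processors and allows jobs to be pinned. Either the flow formulation exists, or minimizing the energy to high accuracy is as hard as solving general linear programs with bounded variables to high accuracy, under nearly linear-time reductions. The hard case includes problems whose feasibility version is a maximum flow problem. Our constructions also apply without speed-scaling. They show that each of the classical problems $R|pmtn|C_{\max}$ and $R3|pmtn,r_j,d_j|-$ has a strongly polynomial algorithm if and only if linear programming has one.

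*Keywords:* speed-scaling, convex cost flows, unrelated processors, linear programming, strongly polynomial algorithms

## 1. Introduction

In the speed-scaling model, a scheduler controls the speeds of the processors and pays for them through a convex power function. Yao et al. [23] showed how to meet all deadlines with minimum energy on one processor. For identical processors with migration, combinatorial algorithms based on maximum flows were given in [1, 3].

Bampis, Letsios and Lucarelli [5] found a simpler approach. They let flow represent execution time, give each job one arc whose cost is its energy, and compute a convex cost flow. The method also handles open shops, malleable jobs and multi-purpose processors. They asked for a characterization of the problems to which it applies. They also suspected that a maximum flow formulation of the feasibility problem, without speed-scaling, is not sufficient.

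In this paper, we settle both points for sequential preemptive jobs with migration, where the power is $c\,s^\alpha$ and $c$ depends on the processor and on the type of the job. We first show that a formulation with one energy arc per job exists exactly for the platforms that we call *layered* (Theorem 1). The negative half is unconditional and holds for networks of any size.

We then ask how hard the other problems are. Since Lawler and Labetoulle [17], preemptive scheduling on unrelated processors has been solved by linear programming. We show that the converse reduction also exists. Any system of linear constraints can be encoded, with linear size, on uniform processors with a common deadline, where each job may use at most three processors (Theorem 2). Hence $R|pmtn|C_{\max}$ has a strongly polynomial algorithm if and only if linear programming has one, which is the strongly polynomial form of Smale's ninth problem [21].

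Our main result is that three processors suffice when jobs have their own release dates and deadlines. Fix any connected platform with at least three processors on which jobs can be pinned. If the platform is not layered, then linear programming with bounded variables reduces in nearly linear time to energy minimization on it, both problems being solved to high accuracy (Theorem 3). An example consists of three processors with powers $s^\alpha$, $2s^\alpha$ and $2s^\alpha$, where every job is either pinned or free. Without speed-scaling these processors are identical, and feasibility is a maximum flow problem. If the rates are part of the input, deadline scheduling on three unrelated processors is equivalent to linear programming in the strongly polynomial sense (Theorem 4).

Section 2 fixes the notation. Sections 3, 4 and 5 treat the three questions above, each with its definition, its related work and our approach. Section 6 lists the cases that remain open.

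## 2. Preliminaries

Fix $\alpha>1$. A *platform* consists of $m$ processors, a finite set of job types, and coefficients $c_{ik}\in(0,\infty]$. A job of type $k$ that runs at speed $s$ on processor $i$ consumes power $c_{ik}s^\alpha$. The type is *eligible* on $i$ if $c_{ik}<\infty$. We assume that every type and every processor belongs to some eligible pair. The *efficiency* of a pair is $a_{ik}=c_{ik}^{-1/(\alpha-1)}$, which is $0$ for ineligible pairs.

A job $j$ has a type, a work $w_j>0$ and a window $[r_j,d_j]$. We write $c_{ij}$ and $a_{ij}$ for the values of its type. Jobs may be preempted and may migrate, but a job never runs on two processors at once. If $j$ spends time $t_{ij}$ on processor $i$, its *effective time* is $\tau_j=\sum_i a_{ij}t_{ij}$.

**Lemma 1.** *Given the times $t_{ij}$, the minimum energy of job $j$ is $w_j^\alpha/\tau_j^{\alpha-1}$.*

*Proof.* Write $w_j=\int (c^{1/\alpha}s)\,c^{-1/\alpha}\,dt$, where $c$ is the coefficient of the processor in use. If the energy is $E_j$, Hölder's inequality gives $w_j\le E_j^{1/\alpha}\tau_j^{(\alpha-1)/\alpha}$. Equality holds for the speeds $a_{ij}w_j/\tau_j$. $\square$

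**Lemma 2.** [14] *Times $t_{ij}\ge0$ can be scheduled in an interval of length $\Delta$ if and only if every job and every processor has total time at most $\Delta$.*

Let $Q$ be the set of vectors of effective times of all schedules that respect the windows. By Lemma 2, $Q$ is a down-closed polytope in the nonnegative orthant. The energy problem is to minimize $E(\tau)=\sum_j w_j^\alpha/\tau_j^{\alpha-1}$ over $Q$. If the $a_{ij}$ are read as fixed processing rates, then testing membership in $Q$ is the classical problem $R|pmtn,r_j,d_j|-$. The next lemma connects the two problems.

**Lemma 3.** *Let $y$ and $\tau^*$ be positive vectors, $H=y\cdot\tau^*$ and $w_j=y_j^{1/\alpha}\tau_j^*$. For every positive vector $\tau$,*
$$E(\tau)=H+(\alpha-1)(H-y\cdot\tau)+\sum_j y_j\tau^*_j\,\varphi(\tau_j/\tau_j^*),$$
*where $\varphi(r)=r^{1-\alpha}-1+(\alpha-1)(r-1)$. Moreover, $\varphi(r)\ge c_\alpha\min\{1,(r-1)^2\}$ for a constant $c_\alpha>0$.*

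*Proof.* The identity follows by substitution. For the bound, note that $\varphi(1)=\varphi'(1)=0$, that $\varphi''$ is bounded below by a positive constant on $(0,2]$, and that $\varphi$ increases on $[1,\infty)$. $\square$

We also use the following standard facts [19].

- A network with lower bounds $\ell\le u$ has a circulation if and only if, for every node set, the total lower bound of the entering arcs is at most the total capacity $u$ of the leaving arcs (Hoffman's theorem).
- The matchable subsets of either side of a bipartite graph form a matroid.
- Let $\rho$ be monotone and submodular with $\rho(\emptyset)=0$. In the polymatroid $\{\tau\ge0:\tau(X)\le\rho(X)\text{ for all }X\}$, every maximal vector supported on a set $X$ has sum $\rho(X)$.

## 3. Platforms with a Convex Cost Flow Formulation

**The problem.** We say that a platform *admits a flow formulation* if the following holds for every list of jobs, given by their types and windows. There is a network with lower bounds and capacities, containing distinct arcs $e_j$ with nonnegative lower bounds, and there are constants $\lambda_j>0$, such that for all works the minimum energy equals the infimum of the cost of a circulation. Here, a flow $f$ on $e_j$ costs $w_j^\alpha/(\lambda_jf)^{\alpha-1}$. The other arcs may have any finite nonnegative convex costs that do not depend on the works.

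The arcs $e_j$ may lie anywhere in the network, and its size is unrestricted. A flow from $s$ to $t$, of prescribed or free value, is covered by adding an arc $(t,s)$. The goal is to determine the platforms that admit a flow formulation.

**Previous results.** Without speed-scaling, maximum flow formulations are known for identical [15], uniform [12] and multi-purpose processors [6]. The identical and multi-purpose cases were extended to energy in [5]. The submodular structure of the identical case is exploited in [20]. Albers et al. [2] gave a flow-based algorithm for a class of instances on power-heterogeneous processors. The fully heterogeneous problem is solved to any accuracy with the Ellipsoid method in [4].

### 3.1. Our Approach

We call a platform *layered* if there are positive numbers $\sigma_i$ and $\lambda_k$ such that:

- **(L1)** $a_{ik}=\sigma_i\lambda_k$ for every eligible pair;
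- **(L2)** if $\sigma_i>\sigma_{i'}$ and some type is eligible on both $i$ and $i'$, then every type eligible on $i$ is eligible on $i'$.

Multi-purpose processors, where all $\sigma_i$ are equal, are layered. So are uniform processors, where all pairs are eligible. A mixed example has arbitrary eligibility sets among the most efficient processors, while the other processors are open to all jobs.

**Convex cost flow formulation.** We combine the layers of [12] with the network for multi-purpose processors. Let $\sigma^1>\dots>\sigma^L$ be the distinct values of $\sigma_i$. Put $\sigma^{L+1}=0$ and $\delta_l=\sigma^l-\sigma^{l+1}$. The release dates and deadlines divide time into intervals. For an interval $I$, let $G_l$ be the eligibility graph between the jobs alive in $I$ and the processors with $\sigma_i\ge\sigma^l$.

The network has an uncapacitated arc $(t,s)$ and an uncapacitated arc $e_j=(s,j)$ for each job. For every $I$ and $l$, it also has the following arcs of cost zero.

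| arc | present for | capacity |
|---|---|---|
| $j\to(j,I,l)$ | each job $j$ of $G_l$ | $\delta_l\lvert I\rvert$ |
| $(j,I,l)\to(i,I,l)$ | each edge $ji$ of $G_l$ | $+\infty$ |
| $(i,I,l)\to t$ | each processor $i$ of $G_l$ | $\delta_l\lvert I\rvert$ |

**The algorithm and its optimality.** Let $\lambda_j$ be the factor of the type of $j$.

**Algorithm 1**

1. Construct the network above.
2. Find a circulation $f$ of minimum convex cost.
3. Set $\tau_j=\lambda_jf(e_j)$ for every job.
4. Find a schedule with these effective times [17], and use the speeds of Lemma 1.

The network treats the layers independently. The next lemma shows that this is harmless.

**Lemma 4.** *Consider a layered platform, an interval, and job weights $y\ge0$. For a matching of jobs to processors, let $Y_l$ be the weight of the jobs matched to processors of $G_l$. Some matching maximizes $Y_1,\dots,Y_L$ simultaneously.*

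*Proof.* Take a matching that maximizes $(Y_L,\dots,Y_1)$ lexicographically, and suppose that some $Y_l$ is not maximum. Then $G_l$ contains an improving alternating path. It starts at a job $j$ that is not matched in $G_l$. It ends either at a free processor, with $y_j>0$, or at a job $j'$ with $y_{j'}<y_j$.

If $j$ is unmatched, switching along the path increases $Y_l,\dots,Y_L$, a contradiction. Otherwise, $j$ is matched to a processor $i'$ outside $G_l$. Every processor on the path has a larger $\sigma$ than $i'$. Applying (L2) successively along the path shows that all its jobs are eligible on $i'$. Remove $j$ from $i'$, switch along the path, and put $j'$ on $i'$ if the path ends at $j'$. Then $Y_l$ increases and no $Y_{l'}$ with $l'>l$ decreases, again a contradiction. $\square$

**Theorem 1.** *A platform admits a flow formulation, as defined above, if and only if it is layered. In that case, Algorithm 1 finds an optimal schedule.*

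*Proof.* Assume that the platform is layered, and measure $\tau_j$ in units of $\lambda_j$. A matching used throughout $I$ contributes $|I|\sum_l\delta_lY_l$ to $y\cdot\tau$. By the integrality of bipartite matchings, the part of the network that belongs to $I$ contributes at most $|I|\sum_l\delta_l\max Y_l$ to $\sum_jy_jf(e_j)$, and this value is attained. By Lemma 4, the set of vectors $(f(e_j))_j$ and the set $Q$ have the same maximum in every direction $y\ge0$. Both are down-closed polytopes, so they coincide.

For the converse, take $m+1$ jobs of each type, all with window $[0,1]$, and a flow formulation for them. Multiplying all works by a factor that tends to infinity shows that the costs of the arcs other than the $e_j$ can be dropped. Let $P$ be the polyhedron of the vectors $(\lambda_jf(e_j))_j$. Then $E$ has the same infimum on $P$ and on $Q$, for all works.

Suppose that, for some $y>0$, one of these two sets has a larger supremum of $y\cdot\tau$ than the other. Both sets are convex and contain a positive vector. Hence the first contains a positive $\tau^*$ for which $y\cdot\tau^*$ exceeds the supremum over the second. For the works of Lemma 3, the infimum of $E$ is at most $H$ on the first set and larger than $H$ on the second. This is a contradiction, so $Q$ is the down-closure of $P$.

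Thus a vector $\tau\ge0$ lies in $Q$ if and only if a circulation still exists when every $e_j$ must carry at least $\tau_j/\lambda_j$. By Hoffman's theorem, $Q$ is described by $\tau\ge0$ and inequalities of the form
$$\sum_{j\in X}\tau_j/\lambda_j\le b_X. \tag{1}$$

We first prove (L1). Fix a processor $i$, let $X$ be the set of jobs eligible on it, and restrict $Q$ to these jobs. Put $y_j=1/a_{ij}$. We maximize $y\cdot\tau$ by dividing each usable processor $i'$ equally among the jobs that maximize $a_{i'j}y_j$. This is feasible, since each job then runs for at most $m/(m+1)<1$ time units. All jobs of $X$ receive time on $i$, and small exchanges of this time preserve optimality. These exchanges span the hyperplane orthogonal to $y$, so $y$ is the normal of a facet. By (1), $y$ is proportional to $(1/\lambda_j)_{j\in X}$. Therefore $a_{ij}/\lambda_j$ has a common value $\sigma_i$ on $X$. It follows that $\lambda_j$ depends only on the type of $j$, and (L1) holds.

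We now prove (L2), again measuring $\tau_j$ in units of $\lambda_j$. Let $\rho(X)=\max_{\tau\in Q}\tau(X)$. This is the largest $\sigma$-weight of a set of processors that can be matched to $X$. By the matroid greedy algorithm, $\rho(X)=\sum_l\delta_l\nu_l(X)$, where $\nu_l(X)$ is the maximum number of jobs of $X$ that can be matched in $G_l$. So $\rho$ is monotone and submodular, and by (1), $Q$ is its polymatroid.

Suppose that $\sigma_i>\sigma_{i'}$, that type $k$ is eligible on both processors, and that type $k'$ is eligible on $i$ but not on $i'$. Let $V$ be the set of eligible processors of $k$ whose $\sigma$ exceeds $\sigma_{i'}$. Let $V'$ be the set of eligible processors of $k'$. Let $X$ consist of $|V|$ jobs of type $k$ and all jobs of type $k'$. By putting the former on $(V\setminus\{i\})\cup\{i'\}$, we see that
$$\rho(X)\ge\sigma(V\cup V')+\sigma_{i'}.$$

Now put the jobs of type $k$ on $V$, and extend the resulting vector to a maximal vector of $Q$ supported on $X$. In any schedule for the extension, these $|V|$ jobs have total effective time at least $\sigma(V)$. Their other eligible processors are strictly less efficient than those of $V$, so they occupy $V$ completely and use nothing else. The extension therefore has sum at most $\sigma(V\cup V')<\rho(X)$. This contradicts the polymatroid property. $\square$

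## 4. Linear Programs as Scheduling Problems with a Common Deadline

**The problem.** We keep (L1) and drop (L2). Processor $i$ has efficiency $\sigma_i$ for every job eligible on it, and all windows are $[0,1]$. With fixed rates, this is a special case of the decision version of $R|pmtn|C_{\max}$. With speed-scaling, it is the multi-purpose problem of [5], except that processor $i$ has power $\sigma_i^{1-\alpha}s^\alpha$.

**Previous results.** Lawler and Labetoulle [17] solve $R|pmtn|C_{\max}$ by one linear program followed by the algorithm of [14]. For two processors there is a linear-time algorithm [13]. Problems known to be as hard as linear programming include two-commodity flows [10, 16], three-way transportation [9] and several standard relaxations [18]. As in these works, we represent variables by forcing inequalities to be tight. We are not aware of such a result for $R|pmtn|C_{\max}$.

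### 4.1. Our Approach

Consider a job that can use three processors and is forced to run at all times. Its three execution times satisfy two equations, one for its total time and one for its effective time. They therefore move in fixed proportions, which we control through the efficiencies. Such jobs will multiply and copy variables, and the processors will add them.

**The construction.** We are given an integer system $Ax=b$, $x\ge0$, without zero rows or columns. We multiply each equation by $2$ and append its negation. Now all coefficients are even, every column sums to zero, and $\sum_eb_e=0$. Let $z$ be the number of nonzero coefficients. By Cramer's rule, a solvable system has a solution whose entries are at most
$$U=\prod_e\Big(|b_e|+\sum_k|A_{ek}|\Big).$$
Put $\eta=1/(2z)$ and $\theta=\eta/\big(U(1+\max|A_{ek}|)\big)$.

Every processor gets a *level*. Its efficiency $\sigma_i$ is its level plus a common constant that makes all efficiencies positive. For each equation $e$, there are processors $P_e$ and $P'_e$, of levels $0$ and $1$.

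Consider a variable with nonzero coefficients $a_1,\dots,a_d$ in equations $e_1,\dots,e_d$. Put $u_0=2+\sum_l|a_l|$ and $u_l=u_{l-1}+a_l$. Then $u_d=u_0$ and every $u_l\ge2$. For $l=1,\dots,d$, we introduce:

- a processor $C_l$ of level $u_l$, where $C_0$ means $C_d$;
- a processor $D_l$ of level $u_l/(a_l+1)$;
- a job $J_l$ eligible on $(P_{e_l},D_l,C_l)$;
- a job $J'_l$ eligible on $(P'_{e_l},D_l,C_{l-1})$.

These $2z$ jobs are the *main jobs*. Each has *reference times* that sum to $1$. If $a_l>0$, the reference time on the first processor is $0$ for $J_l$ and $\eta$ for $J'_l$. If $a_l<0$, these two values are interchanged. The remainder is divided equally between the other two processors. The *target* $\tau_j^*$ of a main job is the effective time of its reference times.

Let $L_i$ be the reference load of processor $i$, increased by $\theta b_e$ if $i=P_e$ and decreased by $\theta b_e$ if $i=P'_e$. We have $L_i\le1$. Indeed, each $C_l$ and $D_l$ carries two reference times of at most $1/2$, and every other processor has $L_i\le z\eta+\eta$. If $L_i<1$, we add a job eligible only on $i$, with target $\sigma_i(1-L_i)$.

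**The reduction and its correctness.** The main step is the following lemma.

**Lemma 5.** *We have $\sum_j\tau^*_j=\sum_i\sigma_i$. Moreover, $\tau^*\in Q$ if and only if the system has a solution.*

*Proof.* The targets sum to $\sum_i\sigma_i+\theta\sum_eb_e(\sigma_{P'_e}-\sigma_{P_e})$. The second term is $\theta\sum_eb_e=0$.

Consider a schedule that meets the targets. By the first claim, no processor is ever idle. The main jobs therefore use exactly $L_i$ time units on processor $i$. Since $\sum_iL_i=2z$, each of them runs for exactly one time unit.

Thus the deviation of a main job from its reference times is orthogonal to $(1,1,1)$ and to the vector of its three levels. These two vectors are independent, because the first level is at most $1$ and the third is at least $2$. For both $J_l$ and $J'_l$, the vector
$$g_l=(a_l,\,-a_l-1,\,1)$$
is orthogonal to them. For $J_l$ the condition on the levels reads $-u_l+u_l=0$, and for $J'_l$ it reads $a_l-u_l+u_{l-1}=0$. So we may write the two deviations as $\xi_lg_l$ and $-\xi'_lg_l$.

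The load of $D_l$ gives $\xi_l=\xi'_l$. The load of $C_l$ gives $\xi_l=\xi'_{l+1}$, with cyclic indices. Hence these numbers have a common value for each variable $k$, which we write as $\theta x_k$. The load of $P_e$ now gives $\sum_kA_{ek}x_k=b_e$. An execution time with reference value $0$ equals $|a_l|\theta x_k$, so $x_k\ge0$.

Conversely, take a solution with $0\le x\le U$ and apply these deviations. Each of their entries is at most $\eta$ in absolute value. Every positive reference time is at least $\eta$, and the zero reference times receive nonnegative deviations. So all times are nonnegative, every main job has total time $1$, and the main jobs have load $L_i$ on processor $i$. Lemma 2 gives the schedule. $\square$

**Theorem 2.** *Consider an integer system $Ax=b$, $x\ge0$, with $z$ nonzero coefficients and no zero row or column. With $O(z)$ arithmetic operations on numbers of polynomial size, one can construct $O(z)$ processors and jobs with window $[0,1]$, each job eligible on at most three processors, such that the following are equivalent:*

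1. *the system has a solution;*
2. *the jobs can be completed when processor $i$ has the fixed rate $\sigma_i$;*
3. *the minimum energy is $\sum_i\sigma_i$ when processor $i$ has power $\sigma_i^{1-\alpha}s^\alpha$.*

*In particular, $R|pmtn|C_{\max}$ has a strongly polynomial algorithm if and only if linear programming has one.*

*Proof.* Take $w_j=\tau_j^*$. Statements 1 and 2 are equivalent by Lemma 5. Every $\tau\in Q$ satisfies $\sum_j\tau_j\le\sum_i\sigma_i$. Lemma 3 with $y=(1,\dots,1)$ then gives $E(\tau)\ge\sum_i\sigma_i$, with equality only for $\tau=\tau^*$. So statements 2 and 3 are equivalent.

By duality, linear programming reduces to solving systems $Ax=b$, $x\ge0$. A feasibility test suffices for this: delete columns as long as the system stays feasible, and then apply Gaussian elimination. This proves one direction of the last claim. The other direction is [17]. $\square$

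## 5. Linear Programs as Scheduling Problems on Three Processors

**The problem.** The platform is now fixed, and only the jobs belong to the input. A platform is *connected* if its eligibility graph is connected. It *allows pinning* if, for every processor, some type is eligible only there. We compare energy minimization on such a platform with the problem
$$Ax=b,\qquad -1\le x_k\le1\ \text{ for all }k. \tag{2}$$
Here $A$ and $b$ are integral, $A$ has $z$ nonzero entries and no zero row or column, and all entries are at most $U\ge2$ in absolute value. We assume $|b_e|\le\sum_k|A_{ek}|$, since otherwise (2) is plainly infeasible. A linear program with bounded variables reduces to this form by slack variables, scaling, and binary search on its objective value.

**Previous results.** On a fixed platform with rational efficiencies, the constraint matrix of the feasibility problem has bounded entries, so the algorithm of Tardos [22] is strongly polynomial. The relevant question is therefore the exponent of the running time. Convex cost flows can be computed to high accuracy in time almost linear in the size of the network [7]. As in [10], we use reductions that take nearly linear time and lose only polynomially in accuracy.

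### 5.1. Our Approach

A pinned job can store a number, namely the amount by which it is ahead of a reference schedule. A dual solution will force each processor to serve only the most recently released of its live pinned jobs. Each processor then behaves as a stack. Three stacks can realize any permutation of $N$ items in $O(N\log N)$ moves, as in three-page book embeddings [11].

The difficulty is that the dual prices must increase along each stack, while the price-weighted sum of the stored numbers is conserved. A single stored number therefore cannot be moved freely. We store each number together with its negative, so that the weighted sum depends only on the difference of two prices.

Assume that the platform is connected, allows pinning and has $m\ge3$. Assume also that some type has different positive efficiencies on two processors $F$ and $S$, the larger one on $F$. By connectivity, a third processor $T$ shares a type with some $Z\in\{F,S\}$. We call the pairs $\{F,S\}$ and $\{T,Z\}$ *adjacent*.

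Multiplying the efficiencies of a job by $\lambda$ and its work by $\lambda^{(\alpha-1)/\alpha}$ does not change its energy. After such rescalings, there are constants $g_F=1$, $g_S=\beta<1$ and $g_T>0$ with the following property. For each adjacent pair $\{X,Y\}$, there are jobs with efficiencies $g_X$ on $X$ and $g_Y$ on $Y$. Jobs pinned to $X$ have efficiency $g_X$. Put $\gamma=1/\beta$. Hidden constants depend only on the platform and on $\alpha$.

**Normalizing the system.** Let $K=\lceil\log_2(U+1)\rceil$. For each $k$, introduce variables $x_{k,0},\dots,x_{k,K}\in[-1,1]$, where $x_{k,0}=x_k$, and equations $x_{k,l-1}-x_{k,l}-x_{k,l}=0$. Divide each row of (2) by $2^K$ and expand its coefficients in binary, using $x_{k,l}$ for $2^{-l}x_k$. Finally, append the negation of every equation.

The resulting *normalized system* has $N=O(z\log U)$ terms, each a variable with a sign. Every variable has as many positive terms as negative terms. The right-hand sides sum to zero and are at most $N$ in absolute value. If all its equations hold up to an error $\eta$, then $|x_{k,l}-2^{-l}x_k|\le\eta$ by induction on $l$, so (2) holds up to $O(UN\eta)$.

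**Stack programs.** Each of $F$, $S$ and $T$ has a stack of *registers*. A register has a fixed positive *level* and a *content*, which is a linear form in the variables of the program. In each stack, a register's level exceeds that of the register below it by at least $1$.

Two registers with levels $h<h'$ form a *dipole of moment $v$* if their contents are $-v/(h'-h)$ and $v/(h'-h)$, respectively. Its *width* is $h'-h$. There are five instructions. In the last three, $v$ is a new variable.

- **open$(X,h)$** puts a register of level $h$ and content $0$ on top of $X$.
- **close$(X,b)$** removes the top register of $X$ and imposes the equation that its content is $b$.
- **transfer$(X,Y)$** requires that $X$ and $Y$ are adjacent and that their top registers have equal levels. It adds $v$ to the top of $X$ and $-v$ to the top of $Y$.
- **split$(p,q)$** requires $p\ge q+\gamma$. It puts a dipole of moment $-v$ on $F$, with levels $p,p+1$. It also puts a dipole of moment $v$ on $S$, with levels $q,q+\gamma$.
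- **join** requires that the two top registers of $F$ and of $S$ have levels as in a split. It adds to them the contents that a split would create, and closes all four with $b=0$.

A sequence of instructions defines a relation between the initial and final contents, by requiring that its equations have a solution. A sequence whose closings all have $b=0$ can be *reversed*: read it backwards, interchange open with close, and interchange split with join. The reversed sequence defines the inverse relation, because this is true for each instruction.

**Moving registers.** Put $\kappa=\lceil\gamma\rceil+1$ and $\Lambda=(N+1)\kappa$. The stacks will store at most $N$ dipoles. The $d$-th stored dipole from the bottom has lower level $d\kappa$ on $S$, $2\Lambda+d\kappa$ on $F$, and $3\Lambda+d\kappa$ on $T$. Its width is $\gamma$ on $S$ and $1$ on $F$. On $T$ it has the same width as on $Z$.

Registers of level at least $4\Lambda$ are *working registers*. Only a constant number of working levels will be present at any time.

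The top register of $X$, of level $h$, can be *carried* to an adjacent stack $Y$ whose top level is at most $h$. To do so, open level $h$ on $Y$ unless it is already there, perform a transfer, and close the register of $X$ with $b=0$. This adds its content to the register of $Y$.

All working registers from some level upwards can be *gathered* on any chosen stack, with the contents of equal levels added together. This is the Tower of Hanoi recursion. At most two carries bring the registers of the lowest level to the chosen stack. Before each carry, gather the higher levels on the stack that it does not involve. At the end, gather the higher levels on the chosen stack. This takes $O(1)$ instructions.

Between routines, we keep the working registers gathered on $T$. To open a working level, open it on $F$ and gather. To close one, gather the higher levels on $F$, close it on $T$, and gather again.

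**Moving dipoles.** Suppose that the working levels $h$ and $h+1$ are present. The routine **push$(X,h)$** creates on $X$, beneath any working registers, a dipole with a free moment $v$. It adds $v$ to working level $h$ and $-v$ to working level $h+1$.

Its reversal is **pop$(X,h)$**. This routine forces the two highest non-working registers of $X$ to form a dipole, of some moment $v$, and removes them. It adds $-v$ to level $h$ and $v$ to level $h+1$.

We implement the three pushes in the following order, so that each uses only a pop that is already defined. Let $r$ be the lower level of the new dipole.

- *Stack $S$.* Perform split$(h,r)$ and gather on $T$.
- *Stack $F$.* Perform split$(r,\Lambda)$ and then pop$(S,h)$. If the dipole on $F$ has moment $v$, the temporary dipole on $S$ has moment $-v$. The pop therefore has the required effect.
- *Stack $T$.* Gather on the stack other than $T$ and $Z$. For each of the two levels of the new dipole, in increasing order, open it on both $T$ and $Z$ and perform a transfer. Gather on $T$ and perform pop$(Z,h)$. The pop forces the new registers of $Z$ to form a dipole, say of moment $-v$. Those of $T$ then form a dipole of moment $v$.

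The level conditions hold in every case. The stored levels of $S$ are at most $\Lambda-1$, and those of $F$ lie between $2\Lambda\ge\Lambda+\gamma$ and $3\Lambda-1$. Those of $T$ lie between $3\Lambda$ and $4\Lambda-1$, so they can be placed temporarily on either of the other stacks.

**The program.** Working levels are opened whenever they are needed. Unless stated otherwise, they are closed with $b=0$.

**Algorithm 2**

1. For each variable of the normalized system, list the signs $\epsilon_1,\dots,\epsilon_d$ of its terms, positive signs first. Put $u_0=4\Lambda$ and $u_l=u_{l-1}+\epsilon_l$. For $l=1,\dots,d$, perform push$(S,\min\{u_{l-1},u_l\})$ and then, if $l\ge2$, close level $u_{l-1}$. Finally, close level $u_0=u_d$.
2. Each dipole on $S$ now represents one term. Sort the dipoles by the index of their equation, using binary radix sort. In each pass, distribute them to $F$ and $T$ according to one bit, and return the two groups to $S$. To move a dipole from $X$ to $Y$, perform pop$(X,4\Lambda)$ and push$(Y,4\Lambda)$, and close both working levels.
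3. For each equation, with right-hand side $b_e$, perform pop$(S,4\Lambda)$ for each of its terms. Then close level $4\Lambda$ with $-b_e$ and level $4\Lambda+1$ with $b_e$.

The program has $O(N\log N)$ instructions and ends with empty stacks. For each variable of the normalized system, we *mark* the split in its first push, and we identify that variable with the variable of this split.

**Lemma 6.** *Every solution of the normalized system extends to a solution of the equations of the program in which all variables are $O(N)$ in absolute value. Conversely, if the equations of the program hold up to $\eta$, then the marked variables satisfy the normalized equations up to $O(N^2\eta)$.*

*Proof.* Let $v_l$ be the moment of the $l$-th push for a variable $x$ in Step 1. This push adds $\epsilon_lv_l$ to level $u_{l-1}$ and $-\epsilon_lv_l$ to level $u_l$. The closings therefore say exactly that all the numbers $\epsilon_lv_l$ are equal, i.e., that $v_l=\epsilon_lx$. The closings of Step 2 say exactly that each move preserves the moment. Those of Step 3 say exactly that the moments belonging to equation $e$ sum to $b_e$. This proves the exact correspondence.

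Each gathering, push and pop is a linear system of constant size with coefficients in $\{0,\pm1,\pm\beta\}$. Only finitely many such systems occur. Hence the internal variables of a routine can be chosen within a constant factor of its largest initial or final content. For a solution of the normalized system, these contents are at most $N$.

For the same reason, each linear identity in the stated effect of a routine is a combination of the routine's equations with bounded coefficients. In the approximate case, define the moment of a stored pair as its width times its upper content. Then every routine has its stated effect up to $O(\eta)$, and these errors add up. When a moment reaches Step 3, it is within $O(N\eta)$ of $\epsilon_lx$. Each equation has at most $N$ terms, which gives the bound. $\square$

**From the program to the jobs.** We translate the instructions into consecutive time slots. The two slots of a marked split have length $\Delta=2$. All other slots have length $\Delta=CN$, for a sufficiently large integer constant $C$.

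Each register becomes a job pinned to its processor. Its window consists of the slots during which it is on the stack, and its *price* $y_j$ is its level. We now describe the remaining jobs, together with a *nominal schedule* that depends on the variables of the program.

- An open takes no time.
- A close takes one slot, in which the register being closed runs throughout.
- A transfer$(X,Y)$ at level $h$ takes one slot. This slot is the window of a new job with efficiencies $g_X,g_Y$ and price $h$. The job runs for $\Delta/4-v/g_X$ on $X$ and for $\Delta/4+v/g_Y$ on $Y$. The two top registers use the remaining time.
- A split or a join takes two slots. In the *lower slot* the top levels of $F$ and $S$ are $p$ and $q$. In the *upper slot* they are $p+1$ and $q+\gamma$. The lower slot comes first in a split and second in a join. The two slots form the window of a new *exchange job*, with efficiencies $1$ on $F$ and $\beta$ on $S$, and with price
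$$y=\frac{p-\beta q}{1-\beta}=\frac{(p+1)-\beta(q+\gamma)}{1-\beta}.$$
In the lower slot it runs for $\Delta/2-v$ on $F$ and for $\Delta/2+v$ on $S$. In the upper slot these times are interchanged. The top registers use the remaining time.

The processors named in these rules are *active* in the slot. Every other processor of the platform is occupied by a pinned *filler* whose window is that slot. The price of a filler times its efficiency is $\Pi$, where $\Pi$ is $1$ plus the largest $a_{ij}y_j$ over all jobs that are not fillers.

Let $\tau^0$ be the vector of nominal effective times when all variables are zero. For general values of the variables, the nominal effective time of a register is $\tau^0_j$ plus its final content, and that of any other job is $\tau^0_j$. We set the target $\tau_j^*=\tau^0_j+b$ for a register closed with $b$, and $\tau^*_j=\tau^0_j$ for every other job. All prices and targets lie between a positive constant and $N^{O(1)}$. Put $H=y\cdot\tau^*$.

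**Lemma 7.** *(i) Every $\tau\in Q$ satisfies $y\cdot\tau\le H$. (ii) If the normalized system has a solution, then $\tau^*\in Q$. (iii) From a schedule with $\|\tau-\tau^*\|_\infty\le\eta$, one can read off values in $[-1,1]$ that satisfy the normalized equations up to $N^{O(1)}\eta$.*

*Proof.* We define a dual solution in each slot. Put $\pi_X=g_Xh$ for an active processor $X$ with top level $h$, and $\pi_i=\Pi$ for every inactive processor. If the slot has an exchange job $j$, and the top levels of $F$ and $S$ are $p'$ and $q'$, put
$$\mu_j=y_j-p'=\beta y_j-\beta q'=\frac{\beta(p'-q')}{1-\beta}\ge\frac{\beta}{1-\beta}.$$
Put $\mu_j=0$ for all other jobs.

For every job alive in the slot and every processor on which it is eligible, we have $\pi_i+\mu_j-a_{ij}y_j\ge0$. Equality holds for the pairs used by the nominal schedule. Any other pair consists either of a register below the top of an active processor, or of a non-filler on an inactive processor. In both cases the difference is at least a positive constant.

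For any schedule, define the *loss* of a slot as
$$\sum_{i,j}(\pi_i+\mu_j-a_{ij}y_j)\,t_{ij}+\sum_i\pi_i\Big(\Delta-\sum_jt_{ij}\Big)+\sum_j\mu_j\Big(\Delta-\sum_it_{ij}\Big),$$
where the times refer to that slot. All terms are nonnegative. Expanding them shows that $y\cdot\tau$ plus the total loss does not depend on the schedule.

The nominal schedule for zero variables has no loss, so this constant is $y\cdot\tau^0$. Moreover,
$$y\cdot\tau^*-y\cdot\tau^0=\sum_e\big((4\Lambda+1)b_e-4\Lambda b_e\big)=\sum_eb_e=0.$$
Hence the total loss is $H-y\cdot\tau$, which proves (i).

For (ii), use the variables given by Lemma 6. The marked variables lie in $[-1,1]$, and all others are $O(N)$. For large $C$, the nominal times are therefore nonnegative and satisfy the conditions of Lemma 2 in every slot. They meet all targets.

For (iii), the total loss is at most $N^{O(1)}\eta$. So, up to this error, every active processor is always busy and serves only its top register and the new job of the slot. Also, up to this error, every exchange job runs throughout its window.

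Define the variable of a transfer from the time that its job spends on $X$. Define the variable of a split or a join from the time that its job spends on $F$ in the lower slot. The marked variables then lie in $[-1,1]$.

The target of a transfer job determines its time on $Y$. An exchange job that runs throughout and spends total time $t$ on $F$ has effective time $2\beta\Delta+(1-\beta)t$. Its target is $(1+\beta)\Delta$, which forces $t=\Delta$ because $\beta\ne1$. Thus all execution times are within $N^{O(1)}\eta$ of the nominal ones. The targets of the registers now give the equations of the program up to $N^{O(1)}\eta$, and Lemma 6 applies. $\square$

**Theorem 3.** *Fix a rational $\alpha>1$ and a connected platform with rational finite coefficients that has at least three processors and allows pinning. If every type has the same coefficient on all its eligible processors, then the platform admits a flow formulation.*

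*Otherwise it admits none, and the following holds. Given (2) and $0<\varepsilon<1$, one can construct in time $z\cdot\mathrm{polylog}(zU/\varepsilon)$ an instance on this platform, a number $H'$ and an accuracy $\delta=(\varepsilon/zU)^{O(1)}$ such that:*

1. *the instance has $O(z\log U\log(z\log 2U))$ jobs, and its numbers have $O(\log(zU/\varepsilon))$ bits;*
2. *if (2) has a solution, then the minimum energy is at most $H'$;*
3. *from any schedule of energy at most $(1+\delta)H'$, one can read off a vector $x$ with entries in $[-1,1]$ and $\|Ax-b\|_\infty\le\varepsilon$.*

*Proof.* In the first case the platform is layered, with all $\sigma_i$ equal. In the second case, (L1) would give $\sigma_F>\sigma_S$, and the type pinned to $F$ would violate (L2). The claims about flow formulations thus follow from Theorem 1.

Give the constructed jobs the works $w_j=y_j^{1/\alpha}\tau_j^*$. If (2) has a solution, then Lemmas 7(ii) and 3 give a schedule of energy $H$.

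Consider any schedule of energy at most $(1+O(\delta))H$. By Lemmas 7(i) and 3, $y_j\tau_j^*\varphi(\tau_j/\tau^*_j)=O(\delta H)$ for every job. For $\delta$ below a suitable inverse polynomial in $N$, it follows that $\|\tau-\tau^*\|_\infty\le N^{O(1)}\sqrt\delta$. Lemma 7(iii) then gives a vector that satisfies (2) up to $UN^{O(1)}\sqrt\delta$. We choose $\delta$ so that this is at most $\varepsilon$.

Finally, undo the rescaling of the jobs. Round the works down and round $H$ up to $H'$, each with relative error at most $\delta$. This preserves statement 2 and changes energies only by a factor $1+O(\delta)$, for which we have already allowed. $\square$

Consequently, suppose that $(1+\delta)$-optimal schedules on one such non-layered platform can be computed in time $n^{c}$, with $c\ge1$, times a polynomial in the bit length of the numbers and in $\log(1/\delta)$. Then every feasible system (2) can be solved to accuracy $\varepsilon$ in time $z^{c}\,\mathrm{polylog}(zU/\varepsilon)$.

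Lemma 7 with $\eta=0$ also gives an exact statement without speed-scaling. Deciding (2) reduces in nearly linear time to deadline feasibility on three uniform processors of speeds $2,1,1$, where each job is either pinned or free.

### 5.2. Arbitrary Rates

If the rates belong to the input, the binary expansion is unnecessary.

**Theorem 4.** *The problem $R3|pmtn,r_j,d_j|-$, where a job may be ineligible on some processors, has a strongly polynomial algorithm if and only if linear programming has one.*

*Proof.* The problem is a linear program by Lemma 2. For the converse, take the doubled system of Section 4 with the bounds $0\le x_k\le U$. Substitute $x_k=U(1+x'_k)/2$ and multiply the equations by $2$. This gives an integer system on $[-1,1]$ with even coefficients, in which every column and the right-hand side sum to zero. Let $N$ be its number of nonzero coefficients, and let $R$ be the sum of the absolute values of all its entries. We use the construction above with $g_F=1$ and $g_S=g_T=1/2$.

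We add a transfer from $F$ to $S$ with a *gain* $\lambda\ge2$. It requires top levels $h$ on $F$ and $\lambda h$ on $S$, and it adds $v$ and $-v/\lambda$ to these registers. Its job has rates $1$ and $\beta\lambda$, price $h$, and nominal times $\Delta/4-v$ and $\Delta/4+v/(\beta\lambda)$. Both of its dual constraints are tight, as for an ordinary transfer.

This instruction lets us replace the lowest working register, of level $h$ and content $c$, by one of level $\lambda h$ and content $c/\lambda$. Gather everything on $F$ and then gather the higher levels on $T$. Open level $\lambda h$ on $S$, apply the new instruction, close the register of $F$, and gather on $T$.

We now modify Step 1 of Algorithm 2. List the coefficients $a_1,\dots,a_d$ of a variable, positive ones first. Put $u_0=5\Lambda R$ and $u_l=u_{l-1}+a_l$. For the $l$-th term, let $\lambda=|a_l|$ and $h=\min\{u_{l-1},u_l\}/\lambda$. Then $h\ge4\Lambda$ and $h+2\le u_0$, so $h$ and $h+1$ are the lowest working levels.

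Perform push$(S,h)$, and apply the gain $\lambda$ first to level $h$ and then to level $h+1$. If the pushed moment is $v_l$, the net effect is to add $v_l/a_l$ to level $u_{l-1}$ and $-v_l/a_l$ to level $u_l$. The closings therefore force $v_l=a_lx'$.

Give the slots of the marked split length $2a_1$, which enforces $|x'|\le1$. All contents are $O(R)$, so we give the other slots length $CR$. Steps 2 and 3 are unchanged. The proofs of Lemmas 6 and 7, with $\eta=0$, show that the targets can be met if and only if the system is feasible. The construction takes $O(N\log N)$ arithmetic operations on numbers of polynomial size. We conclude as in Theorem 2. $\square$

## 6. More Problems and Conclusions

Three cases lie just outside our hardness results.

(a) *Two eligible processors per job.* With fixed rates and a common window, the effective time of such a job is one equation in two variables. The bound on its total time then becomes either a constant condition or a lower bound on one variable. The resulting system has two nonzero entries per column and can be solved in strongly polynomial time [8]. So the number three in the fixed-rate part of Theorem 2 cannot be lowered, unless linear programming is strongly polynomial.

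(b) *Two processors.* Two processors with different coefficients, on which jobs are pinned or free, admit no flow formulation by Theorem 1. Our reduction uses the third processor both for gathering and for sorting. We do not know whether two processors can encode general linear programs.

(c) *Platforms without pinning.* Theorem 1 covers these platforms, but Theorem 3 does not. It is open whether every non-layered platform is either solvable by flows with gains or as hard as linear programming.

It would also be interesting to extend the characterization to arbitrary convex power functions, and to the malleable and multi-operation jobs considered in [5].
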